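# Online Transportation with Changing Supplies and Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *online transportation problems* in which supplies and demands, as well as costs, change over time. Rajkumar and Agarwal (2014) treated constant supplies and demands with their low-dimensional online mirror descent (LDOMD) algorithm. We determine how far one can improve on restarting it after every change.

There are $m$ suppliers and $n$ customers, with $2\le m\le n$. On each trial at most $q\ge2$ units are shipped, at unit costs in $[0,1]$. Supplies and demands are announced before each decision and form at most $S$ constant periods. Regret is measured against the best rule that ships optimally for a fixed price matrix. With $k=\min(m,q)$ and $D=mnk\ln(en/k)$, we show that for $S\le D$ the minimax regret over $T$ trials is
$$\Theta\Big(q\min\Big\{T,\sqrt{TS\ln\min(k,\,2D/S)}\Big\}\Big),$$
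and that its order stops growing at $S=D$. Thus, for any fixed $\epsilon>0$, restarting LDOMD is optimal up to a constant whenever $S\le D/k^{\epsilon}$. For larger $S$, the optimal rate comes from an exponential-time algorithm that learns where to restart. Finally, for $m=n=q$ and polynomially bounded $S$ and $T$, no polynomial-time algorithm improves on the guarantee of restarted LDOMD by more than a constant, assuming pseudorandom functions of logarithmic depth.

## 1 Introduction

In an online transportation problem, one repeatedly chooses a plan for shipping a commodity from suppliers to customers, and learns the shipping costs only afterwards. Rajkumar and Agarwal [19] used this problem to illustrate LDOMD, which extends algorithms for permutations [9] and other Boolean structures [15] to general polytopes. For $m$ suppliers, $n$ customers and $q$ units, they obtained regret $O(q\sqrt{T\ln\max(mn,q)})$; see also [3]. Their analysis covers one period of constant supplies and demands. Changing decision sets have mostly been studied in 'sleeping' models. There the minimax regret against the best ranking of experts is known [14], efficient algorithms exist for i.i.d. decision sets [18], and efficient learning in general is as hard as learning DNF formulas [12, 11].

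In this work, we let the supplies and demands change, so that the polytope itself moves. No single plan then stays feasible. We therefore compete with planners who fix a price matrix and solve the resulting linear program on each trial. With one period, this is exactly the benchmark of [19].

One can always restart LDOMD in each period. This seems wasteful, since a price matrix has only $mn$ entries. We show that it is nevertheless optimal for far more than $mn$ periods: when $m=n=q$, for up to $n^{3-\epsilon}$ of them. More generally, we determine the minimax regret up to absolute constants, in the worst case over supplies and demands (which may include zeros).

The lower bound uses demands to run a binary search on each price, and then turns a few outcomes into a shift of a large part of the plan. The matching upper bound shows that such shifts are essentially the most an adversary can do. Its main step is a geometric fact: plans that each become optimal for a common price matrix after losing a little mass are all close, in relative entropy, to one point of the polytope.[^1]

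Section 2 gives the setup, and Section 3 states the main result. Sections 4 and 5 prove the lower and upper bounds, respectively. Section 6 treats polynomial-time algorithms.

[^1]: For $q\ge m$, our comparators correspond to regular triangulations of a product of two simplices. Their number was studied by Santos [20] and recently by Allamigeon et al. [1]. Lemma 4 implies a crude bound on this number, for which we claim no novelty. A count gives no regret lower bound, and Hedge over all comparators does not give our upper bound in the intermediate range of $S$.

## 2 Preliminaries and Background

**Notation.** Throughout, $2\le m\le n$ and $q\ge2$, and
$$k=\min(m,q),\qquad D=D(m,n,k)=mnk\ln(en/k).$$
Implied constants are absolute unless stated otherwise.

We view the rows and columns of an $m\times n$ matrix as the vertices of a complete bipartite graph, and write $X\cdot Y=\sum_{ij}X_{ij}Y_{ij}$. A matching is identified with its 0-1 matrix. A walk is identified with the matrix that counts $+1$ for each step from a row to a column and $-1$ for each step back. Cycles are simple, so a cycle is the difference of two matchings on the same vertices.

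*Margins* are a pair $z=(a,b)$ of nonnegative integer vectors, of lengths $m$ and $n$, with a common sum $|z|\in[q]$. The polytope $\mathcal T(z)$ consists of the nonnegative matrices with row sums $a$ and column sums $b$. The *mass* $w(v)$ of a vertex is its entry in $z$, and $v$ is *active* if $w(v)>0$. At most $k$ rows are active. For $X,Y\in\mathcal T(z)$, let $\mathrm{KL}(X,Y)=\sum_{ij}X_{ij}\ln(X_{ij}/Y_{ij})$.

**Price Policies.** For $W\in\mathbb R^{m\times n}$, a nonnegative matrix $X$ is *$W$-optimal* if it minimizes $W\cdot X$ among nonnegative matrices with the same row and column sums. Each of the following standard conditions is equivalent to this [21]:

- $W\cdot C\ge0$ for every cycle $C$ whose negative edges lie in the support of $X$.
- There is a *potential* $p$ on the vertices whose *slacks* $W_{ij}+p(i)-p(j)$ are all nonnegative and vanish on the support of $X$.

Call $W$ *generic* if distinct matchings on the same vertices have distinct prices. Then no cycle has price zero, so each $\mathcal T(z)$ has a unique optimal point $\pi_W(z)$, which is integral. We call the map $\pi_W$ a *policy*. By the first condition, a plan is optimal if and only if every matching in its support is. Hence $\pi_W$ is determined by the optimal matchings with at most $k$ edges.

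**Problem Setup.** The protocol is shown in Figure 1.

> **For** $t=1,\dots,T$:
> - Receive margins $z^t$
> - Select an integer plan $Q^t\in\mathcal T(z^t)$
> - Receive costs $\ell^t\in[0,1]^{m\times n}$ and pay $Q^t\cdot\ell^t$

Figure 1: Online transportation with changing supplies and demands.

The regret of an algorithm $\mathcal A$ is
$$R_T[\mathcal A]=\sum_{t=1}^TQ^t\cdot\ell^t-\min_{W\text{ generic}}\sum_{t=1}^T\pi_W(z^t)\cdot\ell^t .$$
A *period* is a maximal run of trials with equal margins. Let $\mathcal R(S,T)$ be the infimum, over randomized algorithms that know all parameters, of the worst expected regret on a fixed sequence with at most $S$ periods. Every vertex of $\mathcal T(z)$ equals some $\pi_W(z)$, so $S=1$ recovers the regret of [19].

**LDOMD.** With the entropy regularizer, LDOMD keeps a point $X^t\in\mathcal T(z)$ and plays a random integer plan with mean $X^t$. It then multiplies each entry by $e^{-\eta\ell^t_{ij}}$ and projects back in relative entropy. We use the standard mirror descent bound (e.g. see [6, 19]):

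**Theorem 1** (Regret bound for LDOMD). *Let $z$ be fixed, and let $X^1\in\mathcal T(z)$ be positive on all edges between active vertices. Over $\tau$ trials, the expected cost of LDOMD exceeds that of any $U\in\mathcal T(z)$ by at most $\mathrm{KL}(U,X^1)/\eta+\eta q\tau/2$.*

Suppose LDOMD is restarted in each period from a point $Y(z)$ with $\mathrm{KL}(\pi(z),Y(z))\le q\Gamma$. Taking $\eta=\sqrt{2S\Gamma/T}$, its expected regret against $\pi$ is at most
$$q\sqrt{2TS\Gamma}.\tag{1}$$
*Restarted LDOMD* uses $Y(z)=ab^\top/|z|$, the starting point also used in [3]. Here $\mathrm{KL}(U,Y(z))/|z|$ is the mutual information between the row and the column under $U/|z|$. So (1) holds for every policy with $\Gamma=\ln k$.

**Hedge.** We also use the following classical bound [6]:

**Theorem 2** (Regret bound for Hedge). *For $N$ experts with losses in $[0,q]$, Hedge has expected regret at most $q\sqrt{(T\ln N)/2}$.*

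## 3 The Minimax Regret

**Theorem 3** (Minimax regret). *Let $2\le m\le n$, $q\ge2$ and $1\le S\le T$. Put $\bar S=\min(S,D)$ and $\Psi=\bar S\ln\min(k,2D/\bar S)$. Then*
$$\mathcal R(S,T)=\Theta\big(q\min\{T,\sqrt{T\Psi}\}\big).$$

If $S\le D/k^\epsilon$ with $0<\epsilon\le1$, then $\Psi\ge\epsilon S\ln k$. Restarted LDOMD is then within a factor $O(\epsilon^{-1/2})$ of optimal.

Taking the better of restarted LDOMD and Hedge over all policies gives $\min(S\ln k,D)$ in place of $\Psi$. This is not tight: at $S\approx D/\ln k$, it exceeds $\Psi$ by a factor of order $\ln k/\ln\ln k$.

**Example 1** (Square problems). *Let $m=n=q$ and $T\ge n^3$. Then $D=n^3$, and the minimax regret has order*
$$\begin{cases}n\sqrt{TS\ln n}&\text{if }S\le n^2,\\ n\sqrt{TS\ln(2n^3/S)}&\text{if }n^2\le S\le n^3,\\ n^{5/2}\sqrt T&\text{if }S\ge n^3.\end{cases}$$

## 4 The Lower Bound

In this section all active vertices have the same mass $\mu$, so policies select $\mu$ times a perfect matching of the active vertices. Our price matrices may have ties, and all unspecified edges are forbidden. To obtain a policy, give the forbidden edges a large enough price and perturb the matrix slightly to make it generic. Whenever a permitted perfect matching exists, this policy selects a cheapest one.

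### 4.1 Shattered Trees

A *test* is a pair $(z,A)$ of margins and a matrix $A\in[-1,1]^{m\times n}$. A *tree of depth $H$* assigns a test to each sign sequence of length less than $H$. It is *shattered with gap $G$* if for every $y\in\{\pm1\}^H$ there is a policy $\pi_y$ with
$$y_u\,A\cdot\pi_y(z)\ge G\qquad\text{for all }u\in[H],$$
where $(z,A)$ is the test assigned to $(y_1,\dots,y_{u-1})$. The next lemma adapts the block argument of Ben-David et al. [5].

**Lemma 1** (Trees force regret). *If the margins change at most $S-1$ times along each branch of such a tree, then $\mathcal R(S,T)\ge\frac G4\sqrt{T\min(T,H)}$.*

*Proof.* Truncate the tree so that $H\le T$. Form $H$ blocks of $\tau=\lfloor T/H\rfloor$ trials. Any remaining trials keep the last margins and have zero costs.

Draw independent uniform signs $\xi_t$. Let $y_u$ be the majority sign in block $u$, with ties decided by the first sign of the block. In block $u$, take the test $(z,A)$ assigned to $(y_1,\dots,y_{u-1})$, and set
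$$z^t=z,\qquad\ell^t_{ij}=(1-\xi_tA_{ij})/2.$$
A plan $Q$ costs $|z|/2$ minus its *gain* $\xi_tA\cdot Q/2$. The algorithm has expected gain zero. In each block, $\pi_y$ gains at least $\frac G2|\sum_t\xi_t|$. By Khintchine's inequality, its expected total gain is at least $H\frac G2\sqrt{\tau/2}\ge\frac G4\sqrt{TH}$. ∎

### 4.2 Binary Search on Prices

**Lemma 2** (A deep tree). *There is an absolute constant $c_0\in(0,1]$ and a tree of depth at least $c_0D$ that is shattered with gap $q/2$.*

*Proof.* Let $h=\max(1,\lfloor k/4\rfloor)$ and $B=\lfloor n/(2h)\rfloor$. Reserve $h$ rows $v_1,\dots,v_h$ and $hB$ columns $(l,x)$, for $l\in[h]$ and $0\le x<B$. Call the remaining rows and columns *data* rows and columns. There are at least $m/2$ and $n/2$ of them, respectively. Set the prices as follows:

- Between a data row $i$ and a data column $j$, the price is a free parameter $W_{ij}\in\{-\frac12,\frac12,\dots,B^h-\frac12\}$.
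- Column $(l,x)$ has price $0$ in row $v_l$ and price $xB^{l-1}$ in row $v_{l-1}$. Here $v_0$ stands for every data row.
- Row $v_h$ has price $0$ in every data column.

A *query* consists of a data row $i$, a data column $j$, and an integer $\theta=\sum_{l=1}^hx_lB^{l-1}$ with digits $0\le x_l<B$. It activates $i$, $j$, all $v_l$ and all $(l,x_l)$. The permitted edges among these vertices form the cycle
$$j,\ i,\ (1,x_1),\ v_1,\ (2,x_2),\ \dots,\ (h,x_h),\ v_h,\ j.$$
Its two perfect matchings are $M^-$, of price $W_{ij}$, and $M^+$, of price $\theta$. They are disjoint and have $h+1\le k$ edges each.

Take $\mu=\lfloor q/(h+1)\rfloor$ and $A=M^+-M^-$. Then $A\cdot\pi_W(z)$ has the sign of $W_{ij}-\theta$ and absolute value $\mu(h+1)\ge q/2$.

Now run a binary search on each free parameter in turn. Each search allows $\lfloor\log_2(B^h+1)\rfloor$ queries for which every sequence of answers is realizable. We have $h\ge k/7$ and $B\ge\lfloor n/k\rfloor$, and $B\ge\max(2,n/k)$ when $h\ge2$. Hence
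$$\lfloor\log_2(B^h+1)\rfloor\ge h\max\{1,\log_2(n/k)-1\}=\Omega(k\ln(en/k)).$$
There are at least $mn/4$ free parameters, which gives the stated depth. ∎

The prices and queries in this proof require only $2\le k\le m\le n$. We will reuse them with smaller parameters.

### 4.3 Turning Answers into Shifts

Lemma 2 places one test in each period. To obtain the logarithmic factor, we need several tests with the same margins.

A *switch* is a block of rows and columns with prices, including a distinguished row $e$ and column $f$ with no edge between them. An *input* activates equally many rows and columns of the block, including $e$ and $f$. Compare the cheapest perfect matching of the active vertices with the cheapest one that omits $e$ and $f$, giving a nonexistent matching price $+\infty$. The switch *holds* if the first is finite and cheaper by at least $\frac12$. It *releases* if the second is finite and cheaper by at least $\frac12$.

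**Lemma 3** (Shifts). *Let $\beta\ge1$ and $P=2^\beta-1\le k/8$. Take $P$ switches, each with at most $m/(2P)$ rows and $n/(2P)$ columns, whose inputs activate at most $k/(2P)$ rows. There are fixed matrices $A^1,\dots,A^\beta\in[-1,1]^{m\times n}$, margins $z$ depending only on the inputs, and a policy $\pi$ depending only on the switch prices, with the following property.*

*If $\rho$ switches release and the others hold, then for each $u\in[\beta]$, the number $A^u\cdot\pi(z)$ has absolute value at least $q/8$, and it is positive exactly when the $u$-th bit of $\rho$ is $1$.*

*Proof.* Place the switches in disjoint blocks, with distinguished vertices $e_s,f_s$ for $s\in[P]$. Let $L=\lfloor k/2\rfloor$, and add rows $i_1,\dots,i_L$ and columns $j_1,\dots,j_L$ that are always active. Everything fits in an $m\times n$ matrix. At most $k$ rows are active, so we may take $\mu=\lfloor q/k\rfloor$.

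Consider the two lists
$$e_1,\dots,e_P,i_1,\dots,i_L\qquad\text{and}\qquad j_1,\dots,j_L,f_1,\dots,f_P.$$
Join the $x$-th row of the first list to the $x'$-th column of the second at price $-xx'/(4(L+P)^3)$. These *outer* edges contribute between $-\frac14$ and $0$ to any matching.

By counting vertices in its block, $e_s$ uses an outer edge if and only if $f_s$ does. Any set of such pairs can be matched, together with the added vertices, by outer edges. Therefore a cheapest matching uses outer edges at exactly the $\rho$ releasing switches. By the strict rearrangement inequality, its outer edges preserve the order of the two lists. In particular, it matches $i_l$ to $j_{l+\rho}$ for all $l\le L-P$.

For $l\le L-P$ and $0\le\rho'\le P$, set the entry $(i_l,j_{l+\rho'})$ of $A^u$ to $+1$ if the $u$-th bit of $\rho'$ is $1$, and to $-1$ otherwise. Set all other entries to zero. Then $A^u\cdot\pi(z)$ has the required sign, and its absolute value is $\mu(L-P)\ge\frac q{2k}\cdot\frac k4$. ∎

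*Proof of the lower bound in Theorem 3.* Let $\Lambda_0=\min(k,2D/\bar S)$. Truncating the tree of Lemma 2 to depth at most $S$ leaves depth at least $c_0\bar S$. By Lemma 1, this suffices when $\Lambda_0$ is below any fixed absolute constant.

Otherwise $\bar S=S$. Put
$$\beta=\Big\lfloor\log_2\min\Big\{\frac k8,\Big(\frac{c_0D}{128S}\Big)^{1/3}\Big\}\Big\rfloor=\Omega(\ln\Lambda_0),\qquad P=2^\beta-1 .$$
For $x\in\{m,n,k\}$, let $x'=\lfloor x/(2P)\rfloor-1\ge x/(4P)$. Then $2\le k'\le m'\le n'$ and $n'/k'\ge\max(1,n/(2k))$. Hence $D(m',n',k')\ge D/(128P^3)$, and the search of Lemma 2 with parameters $m',n',k'$ has depth at least $S$.

We turn that construction into a switch. Forbid the edges from $v_h$ to the data columns. Add a row $e$ joined to every data column and a column $f$ joined to $v_h$, all at price zero. On a query, the permitted edges now form a path from $e$ to $f$. Its perfect matching has price $\theta$, and the one omitting $e,f$ has price $W_{ij}$. So the switch releases if $W_{ij}<\theta$ and holds otherwise.

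Apply Lemma 3 to $P$ copies with separate parameters. In each of $S$ periods, give every copy the next query of its own search, and use the tests $(z,A^1),\dots,(z,A^\beta)$. The $\beta$ signs on the branch encode a number $\rho\in\{0,\dots,P\}$. Advance the first $\rho$ searches with the answer 'release' and the others with 'hold'.

Every sequence of answers is realizable in every copy. The resulting tree therefore has depth $S\beta=\Omega(\Psi)$ and is shattered with gap $q/8$. Lemma 1 completes the proof. ∎

## 5 The Upper Bound

We group the policies into cells and give each cell its own starting points; see Figure 2.

> **Parameters:** a partition of the policies into cells; a point $Y(\mathcal K,z)\in\mathcal T(z)$ for every cell $\mathcal K$ and margins $z$
>
> Maintain one copy of LDOMD for each cell.
>
> **For** $t=1,\dots,T$:
> - If a period begins, restart each copy $\mathcal K$ at $Y(\mathcal K,z^t)$
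> - Draw a copy using Hedge and play its plan
> - Update all copies with $\ell^t$, and update Hedge with their expected costs

Figure 2: LDOMD with learned restarts.

The analysis has three steps. A small number of cells suffices to control the prices of short cycles. Within a cell, every plan then becomes optimal for one common matrix after losing a little mass. Finally, such plans have a common good starting point.

### 5.1 Cells

Let $\delta=1/(4k^2)$. Given a generic $W$ and a matching $N$, write $N^*$ for the $W$-optimal matching on the same vertices. Say that $W^0$ is *$g$-close to $W$* if
$$|(W^0-W)\cdot(N-N^*)|\le\delta\,W\cdot(N-N^*)\tag{2}$$
for every matching $N$ with at most $g$ edges. In that case the two matrices have the same optimal matchings of these sizes.

**Lemma 4** (Few cells). *For each $g\in[k]$, the policies can be partitioned into $\exp(O(mng\ln(en/g)))$ cells as follows. Each cell has a generic matrix $W^0$, and each policy in the cell equals $\pi_W$ for some $W$ to which $W^0$ is $g$-close.*

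The proof is given in Appendix A.

### 5.2 From Short Cycles to All Cycles

The next proof cuts graphs along light breadth-first layers, as in region growing [16]. Here one set of cuts must work at every scale of slack.

**Lemma 5** (Stability). *Let $r\ge1$ be an integer with $10r\le k$, and let $W^0$ be $10r$-close to $W$. For any margins $z$, the plan $X=\pi_W(z)$ can be made $W^0$-optimal by zeroing entries of total value at most $8k^2|z|/r^3$.*

*Proof.* Fix a potential certifying that $X$ is $W$-optimal, with slacks $\sigma\ge0$. For each slack value $\tau$, let $G_\tau$ be the graph on the active vertices formed by the edges of slack at most $\tau$. Let $d_\tau$ denote distance in $G_\tau$, counted in edges.

*Landmarks.* Go through the values $\tau$ in increasing order. While some vertex $v$ has a vertex at distance exactly $r$ in $G_\tau$, but no landmark within distance $2r$, make $v$ a landmark. Assign to it a path of $r$ edges in $G_\tau$ starting at $v$.

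Earlier paths also lie in $G_\tau$, so all the assigned paths are vertex-disjoint. Each contains at least $r/2$ rows. Hence there are at most $2k/r$ landmarks.

*Cuts.* For each ordered pair $(x,y)$ of landmarks, let $\tau^*$ be the largest value with $d_{\tau^*}(x,y)>5r$, if there is one. Among the $r$ layers
$$\{v:d_{\tau^*}(x,v)=l\},\qquad 2r<l\le3r,$$
choose one of mass at most $2|z|/r$. Let $Z$ be the union of the chosen layers. Its mass is at most $8k^2|z|/r^3$.

We claim that if a path in $G_\tau$ joins $u$ to $v$ and avoids $Z$, then $d_\tau(u,v)\le9r$. Otherwise $u$ and $v$ have landmarks $x$ and $y$ within distance $2r$ in $G_\tau$, and $d_\tau(x,y)>5r$. So $\tau^*\ge\tau$ for this pair. It follows that $d_{\tau^*}(x,u)\le2r$ and $d_{\tau^*}(x,v)>3r$. The path lies in $G_{\tau^*}$ and must meet the chosen layer, a contradiction.

*Optimality.* Put $\Delta=W^0-W$. For a cycle $N-N'$ with at most $20r$ edges, applying (2) to $N$ and $N'$ gives
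$$|\Delta\cdot(N-N')|\le\delta\,\sigma\cdot(N+N'-2N^*)\le\delta\,\sigma\cdot(N+N').$$
A closed walk splits into cycles and retraced edges. Thus every closed walk $C'$ in $G_\tau$ with at most $20r$ edges satisfies $|\Delta\cdot C'|\le2k\delta\tau$.

Obtain $X'$ from $X$ by zeroing all entries that meet $Z$. Let $C$ be a cycle whose negative edges lie in the support of $X'$. It avoids $Z$ and has at most $2k$ edges. Let $\tau$ be its largest slack. Its negative edges have slack zero, so $W\cdot C=\sigma\cdot C\ge\tau$.

By the claim, we can join one vertex of $C$ to each of the others by a path of at most $9r$ edges in $G_\tau$. This writes $C$ as a sum of at most $2k$ closed walks, one per edge, each with at most $18r+1$ edges. Hence $|\Delta\cdot C|\le4k^2\delta\tau=\tau$, and $W^0\cdot C\ge0$. So $X'$ is $W^0$-optimal. ∎

### 5.3 A Common Starting Point

The entries removed in Lemma 5 may differ from one plan to another, and the next lemma allows this. Its proof uses a leave-one-out argument in the spirit of [8].

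**Lemma 6** (Common center). *Let $W^0$ be generic, let $\Lambda\ge1$, and let $\mathcal F\subseteq\mathcal T(z)$ be finite and nonempty. Suppose each $X\in\mathcal F$ can be made $W^0$-optimal by zeroing entries of total value at most $\Lambda|z|/k$. Then some $Y\in\mathcal T(z)$, positive on all edges between active vertices, satisfies*
$$\mathrm{KL}(X,Y)\le|z|(\ln\Lambda+20)\qquad\text{for all }X\in\mathcal F.$$

*Proof.* Discard the inactive vertices, rescale so that $|z|=1$, and put $\varepsilon=\Lambda/k$. For each $X\in\mathcal F$, fix the optimal matrix $X'$ obtained by zeroing entries. Also fix a potential $p_X$ certifying that $X'$ is $W^0$-optimal, with slacks $\sigma_X$.

*Step 1: little mass crosses any level.* Let $X,U\in\mathcal F$ and $f=p_X-p_U$. For every edge,
$$f(j)-f(i)=\sigma_U(i,j)-\sigma_X(i,j).\tag{3}$$
This is nonnegative on the support of $X'$ and nonpositive on that of $U'$.

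For $\theta\in\mathbb R$, let $\chi_{ij}=\mathbf 1(f(j)>\theta)-\mathbf 1(f(i)>\theta)$. Since $X$ and $U$ have the same margins, $\chi\cdot X=\chi\cdot U$. Therefore
$$\sum_{ij}X'_{ij}\,\mathbf 1\big(f(i)\le\theta<f(j)\big)=\chi\cdot X'\le\chi\cdot U'+2\varepsilon\le2\varepsilon.\tag{4}$$

*Step 2: a few plans predict the edges of another.* Fix a distribution $\nu$ on $\mathcal F$ and an integer $K\ge1$. Draw $X_0,\dots,X_K$ independently from $\nu$. Given these, independently for each index $s$ and vertex $v$, draw an edge $e_s(v)$ at $v$, choosing $e$ with probability $(X_s)_e/w(v)$.

Let $\gamma_{st}(v)=\sigma_{X_t}(e_s(v))$ if $e_s(v)$ is in the support of $X_s'$, and let $\gamma_{st}(v)=0$ otherwise. Using only the indices $1,\dots,K$, define
$$\rho(v)=\max_{s,t\in[K]}\gamma_{st}(v),\qquad
\mathcal E=\Big\{(i,j):\max_{t\in[K]}\sigma_{X_t}(i,j)\le\min(\rho(i),\rho(j))\Big\}.$$
Now draw an edge $e^*$ from the probability matrix $X_0$, so that $(X_0,e^*)$ is independent of $\rho$ and $\mathcal E$. We claim that
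$$\Pr\big(e^*\in\operatorname{supp}X_0',\ e^*\notin\mathcal E\big)\le4/K.\tag{5}$$

The row of $e^*$ is independent of $X_0$. Given that this row is $i$, the pair $(X_0,e^*)$ is distributed as $(X_0,e_0(i))$. Suppose $e_0(i)$ lies in the support of $X_0'$ and $\sigma_{X_t}(e_0(i))>\rho(i)$ for some $t\in[K]$. Then deleting index $0$ lowers the maximum of the array $(\gamma_{st}(i))_{0\le s,t\le K}$.

At most two indices have this property, and the indices are exchangeable. So this event has probability at most $2/(K+1)$. The same holds at the column of $e^*$, which proves (5).

*Step 3: the predicted set is sparse.* Split $\mathcal E$ into $\mathcal E_0$, where $\min(\rho(i),\rho(j))=0$, and the remainder $\mathcal E_+$. The slacks $\sigma_{X_1}$ vanish on $\mathcal E_0$, so $\mathcal E_0$ is a forest by genericity. Rooting it and charging each edge to its child vertex gives
$$\sum_{(i,j)\in\mathcal E_0}\min(a_i,b_j)\le2.\tag{6}$$

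For $\mathcal E_+$, fix a vertex $u$. Condition on $X_1,\dots,X_K$ and on $\rho(u)=\rho>0$. Call a vertex $v$ on the other side a *partner* if $\{u,v\}\in\mathcal E$ and $\rho(v)\ge\rho$.

For each partner $v$, some $s,t\in[K]$ satisfy $\gamma_{st}(v)\ge\rho$. Write $e_s(v)=(i,j)$ and $f=p_{X_s}-p_{X_t}$. This edge lies in the support of $X'_s$. By (3), the interval $[f(i),f(j))$ has length at least $\rho$, and its endpoint $f(v)$ is within $\rho$ of $f(u)$. The interval therefore contains one of three levels:

- $f(u)-\rho$, $f(u)$ or $f(u)+\rho$, if $u$ is a column;
- $f(u)-2\rho$, $f(u)-\rho$ or $f(u)$, if $u$ is a row.

For given $s,t$, the conditioning fixes these levels, and $e_s(v)$ is still drawn with probabilities $(X_s)_e/w(v)$. By (4), the expected total mass of the partners is at most $K^2\cdot3\cdot2\varepsilon$. In every edge of $\mathcal E_+$, one endpoint is a partner of the other. Multiplying by $w(u)$ and summing over $u$ gives
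$$\mathbf E\sum_{(i,j)\in\mathcal E_+}a_ib_j\le12K^2\varepsilon.\tag{7}$$

*Step 4: a tail bound.* Let $\bar X$ be the mean of $\nu$, let $\zeta=(X_0)_{e^*}/\bar X_{e^*}$, and let $x=\Lambda K^4$. We show that $\Pr(\zeta>x)\le20/K$.

The edge $e^*$ has distribution $\bar X$, and $(X_0)_{ij}\le\min(a_i,b_j)$. Hence
$$\Pr\big(e^*=(i,j),\ \zeta>x\big)\le\min(a_i,b_j)/x.\tag{8}$$
If $K>k/\Lambda$, summing (8) over all edges gives $\Pr(\zeta>x)\le k/x\le1/K$.

Otherwise $\varepsilon\le1/K$. Call row $i$ *light* if $a_i<1/(kK)$. The event $\zeta>x$ is covered by five events:

- $e^*\notin\operatorname{supp}X_0'$. This has probability at most $1/K$.
- The event in (5). This has probability at most $4/K$.
- The row of $e^*$ is light. This has probability at most $1/K$.
- $\zeta>x$ and $e^*\in\mathcal E_0$. By independence, (6) and (8), this has probability at most $2/x\le2/K$.
- $\zeta>x$, $e^*\in\mathcal E_+$, and the row of $e^*$ is not light. On such edges $b_j\le kKa_ib_j$. By independence, (7) and (8), this has probability at most $12kK^3\varepsilon/x=12/K$.

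These bounds add up to $20/K$.

*Step 5: the center.* The law of $\zeta$ does not depend on $K$, so $\Pr(\zeta>\Lambda y^4)\le40/y$ for all real $y\ge1$. Thus, for every $\nu$,
$$\mathbf E_{X\sim\nu}\mathrm{KL}(X,\bar X)=\mathbf E\ln\zeta\le\ln\Lambda+4\int_1^\infty\min\Big(1,\frac{40}y\Big)\frac{dy}y\le\ln\Lambda+19.$$
Choose $\nu$ to maximize the left side. The optimality condition for channel capacity [7, Theorem 4.5.1] states that $\mathrm{KL}(X,\bar X)$ is then at most this maximum for every $X\in\mathcal F$. Taking $Y=(\bar X+ab^\top)/2$ adds at most $\ln2$. ∎

*Proof of the upper bound in Theorem 3.* The bound $qT$ is trivial. For $g=k$, each cell in Lemma 4 contains one policy. Hedge over all policies therefore has regret $O(q\sqrt{TD})$, which handles $S\ge D$.

Now let $\lambda=D/S>1$. Restarted LDOMD gives $q\sqrt{2TS\ln k}$, so it remains to obtain $O(q\sqrt{TS\ln(2\lambda)})$. If $k<10\lambda^2$, the first bound already does so.

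Otherwise let $r=\lfloor k/(10\lambda^2)\rfloor$, and take the cells of Lemma 4 with $g=10r\le k/\lambda^2$. The logarithm of their number is
$$O\big(D\lambda^{-2}(1+2\ln\lambda)\big)=O(S).$$
By Lemma 5, for each cell $\mathcal K$ and all margins $z$, the family $\{\pi(z):\pi\in\mathcal K\}$ satisfies the hypothesis of Lemma 6 with $\Lambda=8(k/r)^3\le8(20\lambda^2)^3$. Let $Y(\mathcal K,z)$ be the resulting center.

By Theorem 2 and (1), the algorithm in Figure 2 has expected regret at most
$$O(q\sqrt{TS})+q\sqrt{2TS(\ln\Lambda+20)}=O\big(q\sqrt{TS\ln(2\lambda)}\big).\qquad∎$$

## 6 Polynomial-Time Algorithms

The algorithm in Figure 2 maintains exponentially many copies of LDOMD. Hardness results for sleeping problems [12, 11] suggest that some such expense is unavoidable. Combining Lemma 3 with the cryptographic approach to hardness of learning [13] gives the exact order of the regret lower bound, including the logarithm.

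We assume a pseudorandom family of functions $F:\{0,1\}^\kappa\to\{0,1\}$, secure against polynomial-size circuits, whose members have bounded fan-in circuits of depth $O(\log\kappa)$. Such families exist under the decisional Diffie–Hellman assumption [17].

**Theorem 4** (Lower bound for efficient algorithms). *Under this assumption there is $c>0$, depending only on the family, with the following property. Let $m=n=q$, and let $1\le S(n)\le T(n)$ be polynomially bounded. For every randomized polynomial-time algorithm and all large $n$, some sequence with at most $S$ periods forces expected regret at least*
$$c\,n\min\{T,\sqrt{TS\ln n}\}.$$

This matches the guarantee of restarted LDOMD, even when $S$ is much larger than $D$.

*Proof.* Let $\kappa=\lfloor n^\alpha\rfloor$ for a small constant $\alpha>0$. Let $\beta=\lfloor\log_2\kappa\rfloor$ and $P=2^\beta-1$. Encode a pair $(s,u)\in[S]\times[\beta]$ in the two halves of a $\kappa$-bit string. Let $\rho_F(s)$ be the integer whose $u$-th bit is $F(s,u)$.

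For each $p\in[P]$, the predicate $\rho_F(s)<p$ has depth $O(\log\kappa)$ in the bits of $s$. By Barrington's theorem [4], it has a branching program of width five and length $\kappa^{O(1)}$. By inserting idle layers, make all these programs have the same length and read the bits of $s$ in cyclic order.

We turn each program into a switch. For every triple (layer, state, value of the bit read), create a row and a column, joined at price zero. Add the following edges:

- Join the row of a triple, at price zero, to the columns in the next layer that carry its successor state.
- Join $e$, at price $-1$, to the columns in the first layer that carry the initial state.
- Join $f$, at price zero, to the rows in the last layer whose successor state accepts.

The input for $s$ activates $e$, $f$ and the triples whose bit value agrees with $s$. Without $e$ and $f$, the cheapest perfect matching has price zero. With them, a perfect matching must follow the computation from $e$ to $f$. It exists exactly when the program accepts, and then has price $-1$. So switch $p$ holds if $\rho_F(s)<p$ and releases otherwise. Exactly $\rho_F(s)$ switches release.

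For small enough $\alpha$, Lemma 3 applies. It gives tests $(z_s,A^u)$ that do not depend on $F$. It also gives a policy whose answer to $(z_s,A^u)$ is the sign $2F(s,u)-1$, with gap $n/8$.

Use the first $H=\min(T,S\beta)$ of these tests, in lexicographic order of $(s,u)$, for the blocks in Lemma 1. In each block, draw uniform signs and, if necessary, negate them all so that their majority is $2F(s,u)-1$. This preserves $|\sum_t\xi_t|$ in the block. The policy's expected gain is therefore at least $\frac n{32}\sqrt{TH}$.

If $F$ were a uniformly random function, all signs would be independent and uniform, and the algorithm's expected gain would be zero. The experiment can be run by a polynomial-size circuit with oracle access to $F$, and the gain is at most $nT$ in absolute value. By pseudorandomness, the algorithm's expected gain is at most $1$ for large $n$. Its expected regret is thus at least $\frac n{32}\sqrt{TH}-1$, and $\beta=\Omega(\alpha\ln n)$. ∎

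## 7 Conclusion

We have determined, up to absolute constants, the minimax regret against price policies for online transportation with changing supplies and demands. Restarting LDOMD is optimal up to a constant for as many as $D/k^\epsilon$ periods, for any fixed $\epsilon>0$. With more periods, the optimal rate is reached by learning its starting points. For square problems with polynomially bounded horizons, this improvement is unavailable in polynomial time under a standard cryptographic assumption. Our unconditional lower bound chooses the margins using earlier costs. The minimax regret when margins and costs are drawn jointly and i.i.d. remains open.

## A Supplement to Section 5 (The Upper Bound)

The proof of Lemma 4 combines repeated halving of matchings, as used for shadows of the Birkhoff polytope in [10], with barycentric spanners [2].

*Proof of Lemma 4.* Let $d=mn$. Call the difference of two distinct matchings on the same vertices a *form*. The signs of the prices of all forms determine the policy.

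*Integer representatives.* For a generic $W$, consider the system $\operatorname{sgn}(W\cdot\Phi)\,\Phi\cdot V\ge1$ in the unknown matrix $V$, where $\Phi$ ranges over all forms. It is feasible and has coefficients in $\{0,\pm1\}$. Take a point of a minimal face by solving a nonsingular square subsystem and setting the other variables to zero. By Cramer's rule, clearing its denominator gives an integer solution with entries at most $d!$ in absolute value. Fix one such representative $W$ for each policy. Every form then satisfies $1\le|W\cdot\Phi|\le d\cdot d!$.

*Signatures.* Consider the levels $g,\lceil g/2\rceil,\dots,1$ in increasing order. At each level $s\ge2$ we assign $W$ a signature. We maintain the following invariant: if two representatives $W,W^0$ have the same signatures up to level $s$, then $W^0$ is $s$-close to $W$. This is trivial at level $1$.

Let $s'=\lceil s/2\rceil$. A *candidate* is a matching with at most $s$ edges that is the disjoint union of two optimal matchings, possibly empty, with at most $s'$ edges each. Every optimal matching with at most $s$ edges is a candidate.

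Let $\mathcal H$ be the set of forms that are differences of candidates. By the invariant, the earlier signatures determine $\mathcal H$. An optimal matching is determined by its rows and columns, so $|\mathcal H|\le(en/s)^{8s}$.

Among the vectors $\Phi/|W\cdot\Phi|$ with $\Phi\in\mathcal H$, choose a basis of their span of maximum volume. By Cramer's rule, each of these vectors has coefficients in $[-1,1]$ in this basis. The signature lists the at most $d$ forms in the basis, oriented to have positive price, together with the integers $\lfloor\log_{1+\delta/d}(W\cdot\Phi)\rfloor$.

If $W^0$ has the same signatures, its price for each basis form has relative error at most $\delta/d$. Therefore
$$|(W^0-W)\cdot\Phi|\le\delta\,|W\cdot\Phi|\qquad\text{for all }\Phi\in\mathcal H.\tag{9}$$
Split a matching $N$ with at most $s$ edges into $N_1,N_2$ with at most $s'$ edges each. Then
$$N-N^*=(N_1-N_1^*)+(N_2-N_2^*)+(N_1^*+N_2^*-N^*).$$
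All three terms have nonnegative price under $W$, and the last is zero or belongs to $\mathcal H$. Applying the invariant to the first two and (9) to the last proves (2) at level $s$.

*Counting.* Each recorded integer has $n^{O(1)}$ possible values, and $s\ln(en/s)\ge\ln n$. Given the earlier signatures, there are thus $\exp(O(ds\ln(en/s)))$ signatures at level $s$.

Successive levels shrink by a factor of at least $3/2$, and $s\ln(en/s)$ is increasing on $(0,n]$. The sum of $s\ln(en/s)$ over all levels is therefore $O(g\ln(en/g))$. Let the cells be the classes of policies with equal signatures at every level, and let $W^0$ be the representative of any one policy in the cell. ∎
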